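# Near-Optimal Two-Scan Tracking of Linear Gaussian Targets in the Plane Is Lattice-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computational cost of filtering with data association uncertainty when the measurements are drawn from the model that the filter assumes. There are $M$ independent targets in the plane, with white-noise acceleration dynamics and target-specific Gaussian priors. Their positions are measured in two unlabeled scans, with Gaussian noise and without clutter or missed detections. We prove that a polynomial-time filter whose mean square error is within a constant factor of the Bayes error, for all such priors, would solve the worst-case gap shortest vector problem in dimension $d$ within a factor $O(\sqrt d)$. Under the learning with errors assumption, there are efficiently generated priors on which every polynomial-time filter loses a factor $M^\gamma$, for some $\gamma>0$. With one scan, near-optimal filtering is known to take polynomial time. The proof shows that unlabeled measurements can disclose a Gaussian vector modulo a prescribed lattice while concealing its representative.

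## I. Introduction

A sensor that watches several targets returns a list of positions and does not say which target produced which entry. For linear Gaussian targets with known association, the Kalman filter is optimal and inexpensive. With unknown association, the posterior after $T$ scans of $M$ targets is a mixture of $(M!)^T$ Gaussians. Multiple hypothesis tracking [2], joint probabilistic data association (JPDA) [3] and Markov chain Monte Carlo methods [4] all approximate this mixture.

Yang and Mehta [1] proposed the JPDA feedback particle filter (JPDA-FPF). It runs one controlled particle system per target and couples the systems through association probabilities. Each system is meant to reproduce the posterior of its target. Their examples use white-noise acceleration targets and test the filter against ghost targets and track coalescence. This design raises a basic question: can any filter of cost polynomial in $M$ come close to the Bayes error?

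The known complexity results fall into two classes.

(i) The first concerns worst-case data. Optimal multi-scan assignment is NP-hard [5], and exact association probabilities are #P-hard [6]. Related results hold for conditional Gaussian networks [7] and permuted regression [8]. These results give no lower bound on mean square error, because the hard measurements may have negligible probability under the model.

(ii) The second concerns data drawn from a model. Efficient matching provably succeeds in certain geometric regimes [10]. Hard phases have been predicted, without proof, for matchings in random hypergraphs [11]. Cryptographic hardness is known for some high-dimensional inference problems [12], [13], where the difficulty is built into a non-Gaussian distribution.

This paper gives a negative answer, conditional on the hardness of standard lattice problems. Every target has a four-dimensional state, the same time-invariant linear dynamics and a Gaussian prior. The measurements come from the model. Association is therefore the only source of difficulty. Two scans suffice, whereas one scan is tractable [9].

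The proof rests on two facts. First, a dense line of targets, called a *crowd*, conceals the positions of other targets that pass through it, except for one number:

$$[\text{Balance}]=[\text{Sum of positions at scan }0]-[\text{Sum of positions at scan }1].$$

Second, when three crowds form a triangle, measurements at the vertices can be reassigned cyclically. This ghost association shifts all three balances by a common integer step. Linking many triangles gives

$$[\text{Content of the two scans}]\approx[\text{Gaussian vector}]\bmod[\text{Prescribed lattice}].$$

Several ideas come from cryptography. That shuffled messages can reveal only a sum is the split-and-mix principle of Ishai, Kushilevitz, Ostrovsky and Sahai [14], sharpened in [15], [16]. Those results use uniform shares in a finite group. Gaussian targets with measurement noise need a different argument, which is given here. Testing a lattice by asking whether added noise can be recovered is due to Goldreich and Goldwasser [17]; see also [23]. The passage from shortest to closest vectors adapts [18].

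Sec. II recalls the lattice problems. Sec. III states the tracking problem and the main results, and Sec. IV describes the construction. The proofs are in the Appendix.

## II. Preliminaries: Lattice Problems

A lattice $\Lambda\subset\mathbb R^d$ is the set of integer combinations of linearly independent vectors $b_1,\dots,b_d\in\mathbb Q^d$. The length of its shortest nonzero vector is $\lambda_1(\Lambda)$. In the problem $\mathrm{GapSVP}_\Gamma$, one is given a basis and $r>0$, and must distinguish $\lambda_1\le r$ from $\lambda_1>\Gamma r$. For $\Gamma=O(\sqrt d)$, the known algorithms take time exponential in $d$; see [20].

The result for random priors uses the learning with errors (LWE) assumption. Regev [19] derived it from the worst-case quantum hardness of GapSVP with polynomial $\Gamma$.

**Assumption 1 (LWE).** Let $q$ be the least prime with $q\ge k^3$, and let $d=\lceil 2k\log_2q\rceil$. Let $A\in\mathbb Z_q^{d\times k}$, $s\in\mathbb Z_q^k$ and $b\in\mathbb Z_q^d$ be uniform. Let $\varepsilon$ have independent $\mathcal N(0,k)$ entries rounded to integers. Every randomized polynomial-time algorithm distinguishes $(A,As+\varepsilon \bmod q)$ from $(A,b)$ with advantage tending to zero as $k\to\infty$.

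Both problems will be reduced to one distinction. Given an integer $Q$ and a vector $\tau\in\mathbb Q^d$, the pair $(\Lambda,\tau)$ is

- *close* if $\operatorname{dist}(\tau,\Lambda)\le Q^{-3}$;
- *far* if $\operatorname{dist}(i\tau,\Lambda)>2Q\sqrt d$ for all integers $1\le i\le 2Q^3$.

For probability laws, $\|\cdot\|$ denotes total variation distance. It does not increase when the same random processing is applied to both laws. We also use

$$\|\mathcal N(a,\sigma^2I)-\mathcal N(a',\sigma^2I)\|\le |a-a'|/\sigma. \tag{1}$$

## III. Multiple Target Tracking with Data Association Uncertainty

### A. Problem statement, assumptions and notation

Fix rational numbers $\sigma_B\ge0$ and $\sigma_W>0$. The letter $C$ denotes constants that depend only on them. The model has three parts.

(i) Target $n\in\{1,\dots,M\}$ has position $Y^n_t\in\mathbb R^2$ and velocity $V^n_t\in\mathbb R^2$, with

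$$dY^n_t=V^n_t\,dt,\qquad dV^n_t=\sigma_B\,dB^n_t,\qquad (Y^n_0,V^n_0)\sim\mathcal N(\mu_n,\Sigma_n).$$

The $B^n$ are standard Wiener processes.

(ii) The associations $\alpha_0,\alpha_1$ are uniform permutations of $\{1,\dots,M\}$.

(iii) At times $t=0,1$, the measurements are

$$Z^m_t=Y_t^{\alpha_t^m}+\sigma_WW^m_t,\qquad W^m_t\sim\mathcal N(0,I),\qquad m=1,\dots,M.$$

The initial states, Wiener processes, permutations and measurement noises are mutually independent.

The list $\theta=(\mu_n,\Sigma_n)_{n\le M}$ is called the *scenario*. It is *admissible* if its entries are rationals of absolute value at most $M^3$ and every $\Sigma_n\succeq I/3$.

A *polynomial-time filter* is a randomized algorithm whose running time is polynomial in the length of $\theta$. It receives $\theta$ and the measurements, rounded to polynomially many bits. It returns estimates $\hat Y^n$, with error

$$\mathrm{MSE}=\mathsf E\sum_{n=1}^M|\hat Y^n-Y^n_1|^2.$$

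The error of the conditional mean is denoted $\mathrm{MSE}^*$. The association probabilities at the last scan are

$$\beta^{m,n}=\mathsf P\{\alpha_1^m=n\mid\theta,Z_0,Z_1\}.$$

A *guess* is an index $m$ computed from $\theta$ and the measurements. It is *correct* if $\alpha_1^m=1$. When $\theta$ is random, all errors and probabilities include the average over $\theta$.

### B. Main results

**Theorem 1.** Suppose a polynomial-time algorithm has one of the following properties on every admissible scenario:

(i) its estimates satisfy $\mathrm{MSE}\le\varrho\,\mathrm{MSE}^*$, for a constant $\varrho$;

(ii) it returns a probability vector $\hat\beta$ with $\mathsf E\,\frac12\sum_m|\hat\beta^m-\beta^{m,1}|\le\frac12-\epsilon$, for a constant $\epsilon>0$.

Then, for some constant $c$, the problem $\mathrm{GapSVP}_{c\sqrt d}$ can be solved in classical randomized polynomial time.

**Theorem 2.** Under Assumption 1, there is a constant $\gamma>0$ and a sequence of random admissible scenarios, generated in polynomial time and with $M\to\infty$, such that:

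(i) the Bayes filter resolves the association of target 1, that is, $\mathsf E\max_m\beta^{m,1}\to1$;

(ii) every polynomial-time guess is correct with probability at most $\frac12+o(1)$;

(iii) every polynomial-time filter has $\mathrm{MSE}\ge M^\gamma\,\mathrm{MSE}^*$ for all large $M$ in the sequence.

Both theorems are proved in Appendix E.

**Remark 1.** The number of scans is minimal. With one scan, the association probabilities are ratios of permanents of nonnegative matrices. Jerrum, Sinclair and Vigoda [9] approximate such permanents to any inverse-polynomial relative error in randomized polynomial time. Weighting the Kalman updates by the resulting probabilities comes within any fixed factor $\varrho>1$ of the Bayes error.

**Remark 2.** In the scenarios of Theorem 2, targets 1 and 2 are far from all other targets at the last scan. Their two measurements are easy to locate, so $\frac12$ is the success rate of a coin toss. A filter that weights the two pairings equally puts both tracks at the midpoint, which is track coalescence [1], [21]. Here the data determine the pairing, but no polynomial-time method finds it.

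### C. Continuous-time observations

In [1], observations arrive continuously and the association is a Markov chain. The results transfer to that formulation when the sensor is pulsed. Let

$$dZ^m_t=\chi(t)\,Y_t^{\alpha^m_t}\,dt+\sigma_W\,dW^m_t,\qquad 0\le t\le1.$$

Here $\chi=\Delta^{-1/2}$ on $[0,\Delta]\cup[1-\Delta,1]$ and $\chi=0$ elsewhere, with $\Delta=M^{-40}$. The chain $\alpha_t$ starts from the uniform law and jumps between any two permutations at rate $M/M!$. A filter may read $Z$ at polynomially many times.

**Corollary 1.** Theorems 1 and 2 hold for this observation model.

The proof is in Appendix F. The corollary applies in particular to every polynomial-time implementation of the JPDA-FPF, however its gains and association probabilities are approximated.

## IV. Encoding a Lattice in a Tracking Scenario

All scales are powers of one integer $P$, assumed larger than a constant depending on $\sigma_B$ and $\sigma_W$:

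$$h=P^{-5},\qquad \ell=P^{42},\qquad R=P^{50},\qquad K=P^{65},\qquad L=P^{90}.$$

The exponents have not been optimized. A *site* is a point $(iP^{100},0)$ with $i=1,2,\dots$, and sites are allocated consecutively.

Each target is specified by a Gaussian pair of *nominal positions* $(\bar Y_0,\bar Y_1)$, which may be degenerate. Its initial state is defined by

$$Y_0=\bar Y_0+g_0,\qquad Y_0+V_0=\bar Y_1+g_1,$$

where $g_0,g_1$ are independent standard Gaussian vectors. This gives a Gaussian prior with covariance at least $I/3$.

The measurement of the target at scan $t$ is then $\bar Y_t$ plus isotropic Gaussian noise. The noise variance is $1+\sigma_W^2$ at scan 0 and $1+\sigma_W^2+\sigma_B^2/3$ at scan 1. These noises are independent across targets and across scans.

### A. Crowds

An *axis* $(o,a)$ is the line $x\mapsto o+xa$, where $a\in\{(1,0),(-1,1),(0,-1)\}$. The number $x$ is the *coordinate*. The coordinate of a measurement is that of its orthogonal projection onto the axis.

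A *crowd* has one axis for each scan and $K$ *members*. Member $i$ has nominal coordinate $U_i$ at scan 0 and $U_i+p_i$ at scan 1, where $U_i\sim\mathcal N(0,R^2)$. The displacements $p_i$ are drawn independently and uniformly from $h\mathbb Z\cap[-6R,6R]$ when the scenario is generated. They are part of $\theta$, so the filter knows them.

A *guest* of the crowd at scan $t$ is another target whose nominal position is placed on the crowd's axis at that scan. The *record* of the crowd consists of three multisets:

- the measurements of its members and guests at scan 0;
- the measurements of its members and guests at scan 1;
- the displacements $p_i$.

**Lemma 1.** Let $\mathsf R(x,y)$ be the law of the record with one guest at coordinate $x$ at scan 0 and one guest at coordinate $y$ at scan 1. If $x,y,x',y'\in[-R,R]$ and $x-y=x'-y'$, then

$$\|\mathsf R(x,y)-\mathsf R(x',y')\|\le P^{-4}.$$

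The proof is in Appendix A.

The *balance* $S$ of a crowd is the sum of its guests' nominal coordinates at scan 0, minus the corresponding sum at scan 1. Adding the measured coordinates at scan 0, subtracting those at scan 1 and adding $\sum_ip_i$ cancels every $U_i$. The record therefore determines $S$ to accuracy of order $\sqrt K$, which is much smaller than $\ell$.

From now on each crowd has an *anchor*. This is an extra target that is a guest at coordinate 0 at both scans.

### B. Triangles and reduction modulo a lattice

A *triangle* consists of three crowds, named in, out and tap. Their axes at scan 0 are

$$\big(o,(1,0)\big),\qquad\big(o+(\ell,0),(-1,1)\big),\qquad\big(o+(0,\ell),(0,-1)\big),$$

where $o$ is a site. Coordinate $\ell$ on each axis is coordinate 0 on the next, cyclically.

The three anchors sit at the vertices at scan 0. If each is counted as a guest of the preceding crowd, all three balances increase by $\ell$ and no measurement changes.

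Let $G\in\mathbb Q^{J\times N}$ satisfy $J,N\le P$ and $|G_{jc}|\le2$. The *network* for $G$ has one triangle for each pair $(j,c)$ and one further crowd $\mathrm{row}_j$ for each $j$. Each triangle has its own site at scan 0. Every other axis is horizontal and has its own site as origin.

The remaining targets are listed in Table I. There $\eta_{jc}$ and $\zeta_{jc}$ are independent $\mathcal N(0,P^6)$ variables, $u\in\mathbb R^J$ is the *input*, and $j+1$ is taken modulo $J$.

**Table I.** Targets that connect the crowds.

| Target | Scan 0: crowd, coordinate | Scan 1: crowd, coordinate |
|---|---|---|
| link $(j,c)$ | $\mathrm{out}_{jc}$, $\ \ell\eta_{jc}$ | $\mathrm{in}_{j+1,c}$, $\ -\ell\eta_{jc}$ |
| gain $(j,c)$ | $\mathrm{tap}_{jc}$, $\ \ell\zeta_{jc}$ | $\mathrm{row}_j$, $\ \ell G_{jc}\zeta_{jc}$ |
| input $j$ | $\mathrm{row}_j$, $\ \ell u_j$ | at its own site |

The balances are

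$$S(\mathrm{out}_{jc})=S(\mathrm{in}_{j+1,c})=\ell\eta_{jc},\qquad S(\mathrm{tap}_{jc})=\ell\zeta_{jc},\qquad S(\mathrm{row}_j)=\ell\Big(u_j-\sum_cG_{jc}\zeta_{jc}\Big). \tag{2}$$

The *network data* consist of all displacements and the pooled multiset of measurements at each scan, omitting the scan-1 measurements of the input targets. Their law, given $u$, is denoted $\mathsf D(u)$.

**Proposition 1.** Suppose $|u|_\infty\le P$.

(i) There is a function $\hat u$ of the network data such that, with probability at least $1-e^{-P}$, we have $|\hat u-u-Gz|_\infty\le1/P$ for some $z\in\mathbb Z^N$.

(ii) For every $z\in\mathbb Z^N$ with $|z|_\infty\le P$, we have $\|\mathsf D(u)-\mathsf D(u+Gz)\|\le C/P$.

The proof is in Appendix B.

A general lattice basis may have exponentially large entries. The next lemma, proved in Appendix C, replaces it by a matrix with small entries. Vectors in $\mathbb R^J$ are written in three blocks, of sizes $1$, $d$ and $J-d-1$.

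**Lemma 2.** Given $Q$ and a pair $(\Lambda,\tau)$ of bit length at most $s$, one can compute in polynomial time a matrix $G\in\mathbb Q^{J\times N}$ with $|G_{jc}|\le2$. Its dimensions depend only on $d$ and $s$, and it has the following properties.

(i) For $z\in\mathbb Z^N$, the third block of $Gz$ is an integer vector. If that block vanishes, then $Gz=(i/Q,\ i\tau+v,\ 0)$ for some $i\in\mathbb Z$ and $v\in\Lambda$.

(ii) If $(\Lambda,\tau)$ is close, there is $w\in\mathbb Z^N$ with $|w|_\infty\le N$ and $Gw=(1/Q,\ r,\ 0)$, where $|r|\le Q^{-3}$.

### C. The two-target two-observation problem at the last scan

Take $G$ from Lemma 2, set $P=2Q^3JN$, and build the network. Let $\xi,\xi',e_0\sim\mathcal N(0,1)$ and $e\sim\mathcal N(0,I_d)$ be independent. The input is

$$u=(Q\xi+e_0,\ e,\ 0). \tag{3}$$

Target 1 is the first input target. Its nominal position at scan 1 is changed from its site $o$ to $o+(L\xi,0)$.

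Target 2 is one additional target. It is at its own site at scan 0, and at $o+(L\xi',0)$ at scan 1.

Given the displacements, all targets are independent and Gaussian. Their number satisfies $P^{65}\le M\le5P^{67}$, and the entries of $\theta$ are at most $CL^2\le M^3$. Thus $\theta$ is admissible, and it is generated in time polynomial in $s$ and $Q$.

**Proposition 2.** For $Q$ larger than a constant, this random scenario has the following properties.

(i) In all cases $\mathrm{MSE}^*\le CL^2$. If $(\Lambda,\tau)$ is far, then $\mathrm{MSE}^*\le CL^2/Q^2$.

(ii) If $(\Lambda,\tau)$ is close, every guess, efficient or not, is correct with probability at most $\frac12+C/Q$.

(iii) Given any filter, guess the scan-1 measurement nearest to $\hat Y^1$. For every $\delta\in[1/Q,1]$, this guess is wrong with probability at most $C\delta+\mathrm{MSE}/(\delta L)^2$.

The proof is in Appendix D.

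**Remark 3.** Discarding target labels, as the set JPDA filter does [22], does not remove the difficulty. Suppose the loss is the total squared error in position and velocity, minimized over permutations of the estimates.

Part (i) still holds, because $V_1$ equals $\bar Y_1-\bar Y_0$ up to noise of bounded variance. For part (iii), suppose the loss is at most $L^2$. Except with probability $e^{-P}$, the estimate matched to target 1 is then the only one within $P^{99}$ of that target's prior mean state at time 1. Indeed, target 2 has a very different velocity, and all other targets are at other sites. Hence the error bounds of Theorems 1 and 2 also hold for this loss.

## V. Conclusion

Unless standard lattice problems are easy, no polynomial-time filter approximates the Bayes filter on all linear Gaussian tracking scenarios. This holds on data drawn from the model, in the plane, with two scans. A performance guarantee for an efficient tracker must therefore restrict the scenario.

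The hard scenarios are specially constructed. They contain dense crowds with elongated, target-specific priors, and two targets account for the gap in error. The results do not cover identically distributed targets, steady-state operation, or fixed positive rates of clutter and missed detection.

## Appendix

### A. Proof of Lemma 1

Let $p^*$ be a point of $h\mathbb Z$ nearest to $y-x$, so that $|p^*|\le2R$. By (1), replacing $y$ by $x+p^*$ and $y'$ by $x'+p^*$ changes each law by at most $Ch$. We make this replacement.

Write $\mathcal B_r=[-r,r]\times(h\mathbb Z\cap[-r,r])$. There is an absolute constant $\rho>0$ such that, for every $\omega\in\mathcal B_{2R}$, the law of $(U_i,p_i)$ is at least $\rho$ times the uniform law on $\mathcal B_{4R}-\omega$. Put $K'=\lfloor\rho K/2\rfloor$.

**A typical member has little influence.** Consider an auxiliary crowd with no guests and $K'$ members. Their parameters $\Xi_i=(U_i,p_i)$ are independent and uniform on $\mathcal B_{4R}$. Let $\mathcal R$ be its record.

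Round all nominal coordinates to $h\mathbb Z$. Let $H$ consist of three histograms: the rounded coordinates at each scan, and the displacements. Each has at most $CR/h$ bins, so $H$ has entropy at most $C(R/h)\log(K'+1)$.

Let $\mathsf Q_H$ be the law of the record generated from the rounded coordinates. It depends only on $H$, because the measurements are unordered and their noises are independent across scans. Rounding moves each of $2K'$ Gaussian means by at most $Ch$. Therefore the mutual information satisfies

$$
\begin{aligned}
I(\Xi;\mathcal R)&=I(H;\mathcal R)+I(\Xi;\mathcal R\mid H)\\
&\le C\frac Rh\log(K'+1)+\mathsf E\,\mathrm{KL}\big(\mathrm{Law}(\mathcal R\mid\Xi)\,\big\|\,\mathsf Q_H\big)\\
&\le C\frac Rh\log(K'+1)+CK'h^2\ \le\ CP^{55}\log P.
\end{aligned}
$$

Independence of the $\Xi_i$ gives $\sum_iI(\Xi_i;\mathcal R)\le I(\Xi;\mathcal R)$. By symmetry, $I(\Xi_1;\mathcal R)\le CP^{-10}\log P$. Define

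$$f(\omega)=\|\mathrm{Law}(\mathcal R\mid\Xi_1=\omega)-\mathrm{Law}(\mathcal R)\|.$$

By Pinsker's and Jensen's inequalities, the average $\bar f$ of $f$ over $\mathcal B_{4R}$ is at most $CP^{-5}\sqrt{\log P}$.

**Two prescribed points can be made typical.** Let $\omega$ be uniform on $\mathcal B_{2R}$. Each of the points $(x,p^*)+\omega$ and $(x',p^*)+\omega$ has density at most 4 relative to the uniform law on $\mathcal B_{4R}$. Hence some $\omega$ satisfies

$$f\big((x,p^*)+\omega\big)+f\big((x',p^*)+\omega\big)\le8\bar f.$$

Fix this $\omega$ and translate every $\Xi_i$ by $-\omega$. The translation acts on records as a bijection. In the translated crowd, fixing member 1 at either $(x,p^*)$ or $(x',p^*)$ therefore changes the law of the record by the corresponding term above.

**Exchange.** Add the guests $(x,x+p^*)$ to the translated crowd, and fix member 1 at $(x',p^*)$. Together they contribute:

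- the coordinates $\{x,x'\}$ at scan 0;
- the coordinates $\{x+p^*,x'+p^*\}$ at scan 1;
- the displacement $p^*$.

The guests $(x',x'+p^*)$, with member 1 fixed at $(x,p^*)$, contribute exactly the same. Releasing member 1 in both cases shows that the two guest pairs give laws within $8\bar f$ of each other.

**Return to the Gaussian crowd.** Write the law of a member as a mixture that gives weight $\rho$ to the uniform law on $\mathcal B_{4R}-\omega$. Except with probability $e^{-\rho K/8}$, at least $K'$ members come from this component. Condition on the component labels and apply the exchange to $K'$ such members. The other members only add independent points. The total distance is at most

$$Ch+8\bar f+e^{-\rho K/8}\le P^{-4}.\qquad\blacksquare$$

### B. Proof of Proposition 1

**Part (i).** By Gaussian and binomial tail bounds, the following hold together with probability at least $1-e^{-P}$:

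- every noise vector has norm at most $P$;
- every measurement is within $P^{52}$ of its site;
- for each crowd and scan, the sum of the noise coordinates is at most $P\sqrt K$ in absolute value;
- for each triangle, at most $P^{17}$ measurements lie within $3P$ of its vertices.

For the last item, a member falls there with probability at most $CP/R$, so the expected number is at most $CP^{16}$. We work on this event.

The site of each measurement is evident. Only the division of a triangle's scan-0 measurements among its three crowds is uncertain. Call a division *legal* if each measurement is within $P$ of its assigned axis and each crowd receives its known number of measurements. The true division is legal. Choose any legal division.

The axes meet at angles of at least $45^\circ$. A misassigned measurement is within $P$ of two axes, and hence within $3P$ of their common vertex.

Number the sides cyclically. Let $\nu_i$ be the net number of measurements transferred from side $i+1$ to side $i$. The count on side $i$ is unchanged, so $\nu_i=\nu_{i-1}$. All three numbers thus equal one integer $\nu$. The vertex shared by sides $i$ and $i+1$ has coordinate $\ell$ on side $i$ and coordinate 0 on side $i+1$. Consequently, the coordinate sum on each side changes by $\nu\ell$, up to an error of $3P^{18}$.

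Estimate each balance as in Sec. IV-A and divide by $\ell$. Since $2P\sqrt K+3P^{18}\le\ell P^{-8}$, the results $\hat S$ satisfy

$$|\hat S-S/\ell-\nu_{jc}|\le P^{-8}\ \text{ in triangle }(j,c),\qquad|\hat S-S/\ell|\le P^{-8}\ \text{ in each row},$$

where $\nu_{jc}$ is the integer of triangle $(j,c)$.

By (2), rounding $\hat S(\mathrm{out}_{jc})-\hat S(\mathrm{in}_{j+1,c})$ gives $\nu_{jc}-\nu_{j+1,c}$. All differences $\nu_{jc}-\nu_{1c}$ are therefore known. Set

$$\hat u_j=\hat S(\mathrm{row}_j)+\sum_cG_{jc}\Big(\hat S(\mathrm{tap}_{jc})-(\nu_{jc}-\nu_{1c})\Big).$$

With $z_c=\nu_{1c}$, equation (2) gives $|\hat u-u-Gz|_\infty\le(1+2N)P^{-8}\le1/P$.

**Part (ii).** The network data are obtained from the records by pooling the measurements and listing each crowd's displacements in a uniformly random order. Given the guests' nominal coordinates, the records are independent. Lemma 1 remains valid when further guests are present, since they add independent points. Call one application of the lemma a *move*.

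A crowd is in *standard form* if all guests have coordinate 0, except that the anchor has coordinate $-S$ at scan 1. Suppose the absolute values of its guests' coordinates sum to at most $R$. The crowd can then be put in standard form with at most two moves per guest:

- A scan-0 guest at $x$ and the scan-1 anchor at $y$ are moved by $(x,y)\to(0,y-x)$.
- A scan-1 guest at $y$ and the scan-0 anchor are moved by $(0,y)\to(-y,0)$. A move of the first kind then returns that anchor to 0.

For a vector $\mathbf S$ of balances, let $\mathsf P_{\mathbf S}$ be the law of the network data with every crowd in standard form.

In one triangle, count each scan-0 anchor as a guest at coordinate $\ell$ of the preceding crowd. The pooled law is unchanged. The move $(\ell,-S)\to(0,-S-\ell)$ in each of the three crowds restores standard form. Hence, if $\mathbf 1_T$ indicates the crowds of a triangle and their balances are at most $R-\ell$ in absolute value,

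$$\|\mathsf P_{\mathbf S}-\mathsf P_{\mathbf S+\ell\mathbf 1_T}\|\le3P^{-4}. \tag{4}$$

Now fix $\eta$ and $\zeta$ with all entries at most $P^4$ in absolute value. This excludes an event of probability at most $e^{-P}$. Compare the configurations

$$(u,\ \eta_{jc},\ \zeta_{jc})\qquad\text{and}\qquad(u+Gz,\ \eta_{jc}+z_c,\ \zeta_{jc}+z_c).$$

In both, the absolute guest coordinates of each crowd sum to at most $C\ell P^5\le R/2$. Putting both in standard form takes at most $CP^2$ moves.

By (2), the row balances of the two configurations agree, and the three balances of triangle $(j,c)$ differ by $\ell z_c$. At most $JNP\le P^3$ applications of (4) connect the two standard forms. The two conditional laws are therefore within $C/P$.

Finally, average over $\eta$ and $\zeta$. By (1), shifting these variables by $z_c$ changes their joint law by at most $P\sqrt{2JN}/P^3\le C/P$. $\blacksquare$

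### C. Proof of Lemma 2

By Cramer's rule, there is $\kappa=\mathrm{poly}(s)$ such that every lattice vector within distance 1 of $\tau$ has basis coefficients smaller than $2^\kappa$ in absolute value. Let $F$ have first column $\tau$ and further columns $2^kb_i$, for $0\le k<\kappa$ and $1\le i\le d$. Let $N_0$ be its number of columns.

Expand the entries in binary:

$$F=F_0+\sum_{k=1}^{\kappa'}2^kF_k.$$

Here $\kappa'=\mathrm{poly}(s)$, the entries of $F_0$ lie in $(-2,2)$, and the entries of the other $F_k$ lie in $\{0,\pm1\}$.

The matrix $G$ acts on $z=(x,y_1,\dots,y_{\kappa'})$, where $x\in\mathbb Z^{N_0}$ and the $y_k\in\mathbb Z^d$ serve as carries. With $y_{\kappa'+1}=0$, define

$$Gz=\Big(x_1/Q,\quad F_0x+2y_1,\quad(F_kx+2y_{k+1}-y_k)_{k=1}^{\kappa'}\Big).$$

The third block is an integer vector. It vanishes exactly when $y_k=\sum_{i\ge k}2^{i-k}F_ix$ for all $k$. In that case the second block equals $Fx\in x_1\tau+\Lambda$. This proves (i).

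If $(\Lambda,\tau)$ is close, binary expansion of the coefficients of a nearest lattice vector gives $x\in\{0,\pm1\}^{N_0}$ with $x_1=1$ and $|Fx|\le Q^{-3}$. Choose the carries so that the third block vanishes. Then $2y_1=Fx-F_0x$ and $2y_{k+1}=y_k-F_kx$. By induction, $|y_k|_\infty\le N_0+1\le N$. This proves (ii). $\blacksquare$

### D. Proof of Proposition 2

**Part (i).** Estimate each target other than 1 and 2 by its prior mean. These targets contribute at most $CMR^2\le CP^{167}\le L^2/Q^2$. Using prior means for targets 1 and 2 as well gives the general bound $CL^2$.

Suppose $(\Lambda,\tau)$ is far. The measurements that are not network data lie at their own sites and can be removed, except with probability $Ce^{-Q}$. Compute $\hat u$ from Proposition 1(i). Search for $z'\in\mathbb Z^N$ such that the three blocks of $\hat u-Gz'=(a_1,a_2,a_3)$ satisfy

$$|a_1|\le Q^2,\qquad|a_2|\le Q\sqrt d,\qquad|a_3|_\infty\le\tfrac14. \tag{5}$$

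Set $\hat\xi=a_1/Q$ for the first solution in a fixed enumeration, and $\hat\xi=0$ if there is none. In either case $|\hat\xi|\le Q$.

Except with probability $Ce^{-Q}$, we have $|Q\xi+e_0|\le Q^2-1$ and $|e|\le(Q-1)\sqrt d$, and the conclusion of Proposition 1(i) holds with some $z$. On this event, $z$ solves (5).

Let $z'$ be any other solution. The third block of $G(z-z')$ is an integer vector with entries at most $\frac12$ in absolute value, so it vanishes. Lemma 2(i) gives

$$G(z-z')=(i/Q,\ i\tau+v,\ 0),\qquad|i|\le2Q^3,\qquad|i\tau+v|\le2Q\sqrt d.$$

Since the pair is far, $i=0$. All solutions thus have the same $a_1$, and $|\hat\xi-\xi|\le(|e_0|+1)/Q$. Applying the Cauchy–Schwarz inequality on the exceptional event, we obtain $\mathsf E(\hat\xi-\xi)^2\le C/Q^2$.

Next, take the two scan-1 measurements nearest to the common site of targets 1 and 2. Add their horizontal offsets from the site, divide by $L$, and truncate to $[-P,P]$. This estimates $\xi+\xi'$ with mean square error at most $C/P^2$. Subtracting $\hat\xi$ estimates $\xi'$ with mean square error at most $C/Q^2$. Targets 1 and 2 therefore contribute at most $CL^2/Q^2$.

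**Part (ii).** Take $w$ and $r$ from Lemma 2(ii). Condition on $\xi$, and let $i$ be an integer nearest to $Q^2\xi$.

Except with probability $C/Q$, we have $|\xi|\le Q$ and $|u|_\infty\le P$. Then $|iw|_\infty\le P$, and Proposition 1(ii) allows us to replace $u$, at a cost $C/P$, by

$$u-iGw=\big(e_0+(Q\xi-i/Q),\ \ e-ir,\ \ 0\big).$$

By (1), the conditional law of this vector is within $1/Q+|i|Q^{-3}$ of the law of $(e_0,e,0)$. The expectation of this bound is at most $C/Q$. The joint law of $\xi$ and the network data is thus within $C/Q$ of a law under which they are independent.

Under that law, the scan-1 measurements of targets 1 and 2 are independent and identically distributed. They are also independent of $\theta$ and of all other measurements. Any guessed index is then as likely to belong to target 2 as to target 1, so it is correct with probability at most $\frac12$.

**Part (iii).** Consider three events:

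- $|\hat Y^1-Y^1_1|\le\delta L$. This fails with probability at most $\mathrm{MSE}/(\delta L)^2$.
- $|\xi-\xi'|\ge3\delta$. This fails with probability at most $C\delta$.
- At scan 1, every true position and measurement is within $P$ of its nominal position, and every nominal position is within $P^{92}$ of its site. This fails with probability at most $e^{-P}\le\delta$.

On their intersection, the measurement of target 1 is within $\delta L+2P$ of $\hat Y^1$. That of target 2 is at distance at least $2\delta L-2P$, and all others are at distance at least $P^{99}$. Since $\delta L>4P$, the guess is correct. $\blacksquare$

### E. Proofs of Theorems 1 and 2

Both reductions generate a scenario, simulate its measurements, run the given algorithm, and check the resulting guess against the simulated association. Sampling with polynomially many bits reproduces the law of the rounded measurements up to exponentially small error.

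**Proof of Theorem 1.** Suppose $(\Lambda,\tau)$ is far, and use parts (i) and (iii) of Proposition 2 with $\delta=Q^{-2/3}$. A filter with property (i) of the theorem yields a guess that is correct with probability at least $1-C\varrho Q^{-2/3}$. Applying the same bound to the Bayes filter gives

$$\mathsf E\max_m\beta^{m,1}\ge1-CQ^{-2/3}. \tag{6}$$

For an algorithm with property (ii), draw the guess from $\hat\beta$. By (6), it is correct with probability

$$\mathsf E\sum_m\hat\beta^m\beta^{m,1}\ \ge\ \mathsf E\sum_m(\beta^{m,1})^2-\Big(\frac12-\epsilon\Big)\ \ge\ \frac12+\epsilon-CQ^{-2/3}.$$

For a close pair, every guess is correct with probability at most $\frac12+C/Q$. Fix a constant $Q$ large enough that the two cases are separated by a constant. Repeated simulation then distinguishes close pairs from far pairs in polynomial time, with exponentially small error probability.

Now take an instance of $\mathrm{GapSVP}_\Gamma$ with $\Gamma=2Q^4\sqrt d$, scaled so that $r=Q^{-3}$. Fix a prime $q>2Q^3$. For $1\le j\le d$, let $\Lambda_j$ be the sublattice obtained by replacing $b_j$ with $qb_j$. Test all pairs $(\Lambda_j,ab_j)$ with $1\le a<q$.

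- Suppose $\lambda_1\le Q^{-3}$. A shortest vector has some coefficient, say the $j$th, that is not divisible by $q$. Otherwise, division by $q$ would give a shorter lattice vector. If $a$ is the residue of that coefficient, then $(\Lambda_j,ab_j)$ is close.
- Suppose $\lambda_1>2Q\sqrt d$. For $1\le i\le2Q^3$, the product $ia$ is not divisible by $q$. Thus $iab_j-v$ is a nonzero vector of $\Lambda$ for every $v\in\Lambda_j$, and all the pairs are far.

The tests therefore decide the instance. $\blacksquare$

**Proof of Theorem 2.** Use the parameters of Assumption 1 and put $Q=\lceil k^{1/5}\rceil$. Given $(A,b)$, define

$$\Lambda=\vartheta\,(A\mathbb Z^k+q\mathbb Z^d),\qquad\tau=\vartheta\,b,\qquad\vartheta=\big(Q^3k\lceil\sqrt d\,\rceil\big)^{-1}.$$

A basis of $\Lambda$ is computable in polynomial time. Build the scenario of Sec. IV-C with a common bound $s=\mathrm{poly}(k)$ on the bit length. Then $L$ and $M$ depend only on $k$ and are polynomial in it. The scenarios of the theorem are those obtained from uniform $(A,b)$.

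For uniform $b$ and $1\le i\le2Q^3<q$, the vector $ib$ is uniform modulo $q$. The probability that it lies within $q/8$ of $A\mathbb Z^k+q\mathbb Z^d$ in every coordinate is at most $q^k2^{-d}\le q^{-k}$. Also $\vartheta q/8>2Q\sqrt d$ for large $k$, because $Q^4kd=O(k^{14/5}\log k)$. The pair is therefore far with probability at least $1-q^{1-k}$. Equation (6) gives part (i), and Proposition 2(i) gives

$$\mathrm{MSE}^*\le CL^2/Q^2. \tag{7}$$

If instead $(A,b)$ is an LWE sample, then $|\varepsilon|_\infty\le k$ with probability $1-o(1)$, and the pair is close. Every guess is then correct with probability at most $\frac12+o(1)$. A polynomial-time guess that did better on uniform $(A,b)$ would distinguish the two distributions, contrary to Assumption 1. This proves part (ii).

Apply part (ii) to the guess in Proposition 2(iii), with a constant $\delta$ satisfying $C\delta\le\frac18$. For large $k$, every polynomial-time filter has $\mathrm{MSE}\ge\delta^2L^2/4$. By (7), $\mathrm{MSE}/\mathrm{MSE}^*\ge k^{2/5}/C$. Since $M$ is polynomial in $k$, part (iii) follows. $\blacksquare$

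### F. Proof of Corollary 1

The chain $\alpha_t$ can be generated by drawing a fresh uniform permutation at each event of a Poisson process of rate $M$. Except with probability $2M\Delta+e^{-M/2}$, no event occurs during either pulse and at least one occurs between them. The two pulses then see independent uniform permutations.

Freeze the positions in the observation equation at $Y_0$ during the first pulse and at $Y_1$ during the second. Admissibility gives $\mathsf E|Y^n_t-Y^n_{t'}|^2\le CM^6\Delta^2$ for $|t-t'|\le\Delta$. By Girsanov's theorem, freezing changes the joint law of states, associations and observations by relative entropy at most $CM^7\Delta^2$. Together, the two changes cost at most $M^{-30}$ in total variation.

In the modified model, the increments of $Z^m$ over the two pulses, divided by $\sqrt\Delta$, are the scans of Sec. III-A. The rest of the path is generated from independent Brownian bridges and increments. The two scans and the sampled path can thus be obtained from one another in polynomial time.

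The probability bounds in Appendix D change by at most $M^{-30}$. The estimates constructed there are bounded by $M^4$, and the positions have fourth moments at most $CM^{12}$. By the Cauchy–Schwarz inequality, the total mean square error of those estimates changes by $o(1)$. Proposition 2 therefore holds for the pulsed model, and Appendix E applies unchanged. $\blacksquare$
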